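# Ascending Auctions under Price Rigidities: A Square-Root Barrier for Unit Price Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

When prices are confined between floors and ceilings, an auction must combine price increases with rationing. The MAPR mechanism of Huang, Lou and Wen finds a constrained Walrasian equilibrium in $O(m\Delta)$ rounds, where $m$ is the number of items and $\Delta\ge1$ is the largest gap between a floor and its ceiling. We ask how far this bound can be improved by always-correct ascending mechanisms, for sincere unit-demand buyers with integer values. If rationing is irrevocable, as in MAPR, then $m(\Delta-1)$ rounds are necessary. If it can be withdrawn, then $O(\Delta\sqrt{m\log m})$ rounds with unit price steps suffice. For $\Delta\ge\sqrt m$ this is optimal up to the factor $\sqrt{\log m}$: every unit-step mechanism needs $\Omega(\Delta\sqrt m)$ rounds in the worst case. With arbitrary price jumps, $\Omega(\Delta m^{1/3})$ rounds are still needed when $\Delta\ge m^{1/3}$.

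## 1 Introduction

Indivisible resources such as houses are often sold by dynamic mechanisms. The seller posts prices, collects the buyers' demands, and raises some prices until the market clears. Each new price vector sends every buyer back to her valuations, so the number of rounds is a basic cost of such a mechanism.

Without price ceilings this cost is well understood. The auction of [Demange et al., 1986] raises the prices of a minimal over-demanded set by one unit per round. If the maximal excess-demand set is raised instead, the number of updates equals the largest price rise of a single item [Andersson and Erlanson, 2013; Murota et al., 2016]; see [Murota and Shioura, 2026] for a recent account. So the number of items does not enter the bound.

With ceilings, a Walrasian equilibrium need not exist. Talman and Yang [2008] introduced constrained Walrasian equilibria, in which items at their ceilings may be rationed, and gave auctions that find them. Andersson et al. [2015] proved that the Talman–Yang auction ends in the core. Andersson and Svensson [2018] gave a finite ascending price sequence for the related notion of rationing price equilibrium.

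The work closest to ours is [Huang et al., 2014; 2015]. With $m$ items and price intervals of width at most $\Delta$, its mechanism MAPR makes at most $m\Delta$ price increases and draws at most $m$ lots. We know of no better worst-case order under price rigidities, and of no lower bound beyond order $\Delta$.

MAPR raises minimal over-demanded sets. One may therefore expect that a better choice of sets removes the factor $m$, as it does without ceilings. In this paper we show that it does not, and we find how much of the factor can be removed by other means. Throughout, buyers are sincere and a mechanism must be correct on every run. Our contributions are the following.

- Every ascending mechanism with irrevocable rationing needs $m(\Delta-1)$ rounds in the worst case. So MAPR is essentially optimal in its own class (Theorem 1).
- Under any rationing policy, unit-step mechanisms need $\Omega(\Delta\sqrt m)$ rounds if $\Delta\ge\sqrt m$. Mechanisms with arbitrary jumps need $\Omega(\Delta m^{1/3})$ rounds if $\Delta\ge m^{1/3}$. Both bounds hold even if buyers reveal their complete rankings in every round (Theorem 2).
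- There is a unit-step mechanism with provisional rationing that needs only $O(\Delta\sqrt{m\log m})$ rounds, for any number of buyers (Theorem 3).

Section 2 fixes the model, and Sections 3 and 4 prove the lower bounds. Section 5 introduces tight sets of items, and Section 6 builds the new mechanism on them. Section 7 concludes.

## 2 Preliminaries

We use the model of [Talman and Yang, 2008; Huang et al., 2014]. An *economy* has a set $N$ of $n$ buyers, a set $X$ of items, and private value functions $u_i:X\to\mathbb Z_+$. The set $X$ consists of $m$ *real* items and a dummy item $o$, whose value and price are always $0$. An integer price vector $p$ is *admissible* if $\underline p\le p\le\overline p$, where $\underline p$ and $\overline p$ are the integer floors and ceilings. Let $\Delta=\max_a(\overline p_a-\underline p_a)\ge1$.

The *surplus* of buyer $i$ from $a$ is $u_i(a)-p_a$. Comparing surpluses at given prices defines her *ranking* $\succeq_i$, with strict part $\succ_i$. An *allocation* $\pi:N\to X$ gives each real item to at most one buyer. A *rationing system* is a map $R:N\times X\to\{0,1\}$ with $R(i,o)=1$. The *demand* $D_i(p,R)$ is the set of $i$'s best items among those with $R(i,a)=1$.

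A triple $\langle p,R,\pi\rangle$ is a *constrained Walrasian equilibrium* (an *equilibrium* for short) if:

1. $p$ is admissible and $R$ is a rationing system;
2. $\pi(i)\in D_i(p,R)$ for all $i$;
3. every unsold item is at its floor;
4. if $R(i,a)=0$, then $a$ is sold at its ceiling;
5. if $R(i,a)=0$, then $i$ would demand $a$ were this one restriction lifted.

The rationing system can be eliminated from this definition.

**Lemma 1.** *An admissible $p$ and an allocation $\pi$ are part of an equilibrium if and only if:*

- **(E1)** *every item priced above its floor is sold; and*
- **(E2)** *whenever $a\succ_i\pi(i)$, the item $a$ is real and is sold at its ceiling.*

*In particular, no buyer has negative surplus in an equilibrium.*

**Proof.** (E1) is condition 3. In an equilibrium, $a\succ_i\pi(i)$ forces $R(i,a)=0$, so (E2) follows from condition 4. Conversely, set $R(i,a)=0$ exactly when $a\succ_i\pi(i)$. By (E2), this is a rationing system satisfying condition 4. Conditions 2 and 5 hold by construction. $\square$

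An *ascending mechanism* knows $N$, $X$, $\underline p$ and $\overline p$. It announces admissible vectors $\underline p=p^0\le p^1\le\dots\le p^T$. In round $t$ it may ask any buyer $i$ for $D_i(p^t,R)$, for any number of rationing systems $R$. It may make random choices, but every run must end with an equilibrium whose price vector is $p^T$. We call $T$ the *number of rounds*.

The mechanism is *unit-step* if $p^{t+1}_a\le p^t_a+1$ for all $a$ and $t$. Its rationing is *irrevocable* if, whenever buyer $i$ is queried with $R(i,a)=0$, the final rationing system also forbids $a$ to $i$. MAPR has both properties.

The answers in a round are determined by the buyers' rankings. Conversely, $|X|$ queries reveal how a buyer ranks the items of nonnegative surplus: keep forbidding the items she reports until she reports $o$. MAPR also allows up to $|X|$ reports per buyer within a round.

Our lower bounds compare economies that the seller cannot tell apart, a standard method for ascending auctions [Gul and Stacchetti, 2000; Blumrosen and Nisan, 2010]. We use it in the following form.

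**(∗)** Consider a run on an economy $E$, and let $t<T$. If an economy $E'$ gives the same answers to all queries in rounds $0,\dots,t$, then $E'$ has an equilibrium with prices $p^*\ge p^{t+1}$.

Indeed, the run up to the announcement of $p^{t+1}$ is also the beginning of a run on $E'$.

## 3 Irrevocable Rationing

We first show that no choice of over-demanded sets or step sizes substantially improves the worst case of MAPR.

**Theorem 1.** *Let all floors be $0$ and all ceilings be $\Delta\ge2$. There is an economy with $m$ real items and $m+1$ buyers on which every run of every ascending mechanism with irrevocable rationing has $T\ge m(\Delta-1)$.*

**Proof.** Let the real items be $a_1,\dots,a_m$, and let every buyer value $a_j$ at $(m-j+1)(\Delta+1)$. At all admissible prices every buyer ranks $a_1\succ\dots\succ a_m\succ o$. Some buyer receives $o$, so by (E2) all final prices are $\Delta$. It therefore suffices to show that $\sum_a\min(p^t_a,\Delta-1)$ grows by at most one per round.

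Fix $t<T$, and let $j$ be the least index with $p^t_{a_j}\le\Delta-2$. If there is none, the sum cannot grow. Form $E'$ by changing every buyer's value of $a_j$ to $p^t_{a_j}+1$ and her values of all later items to $0$. By Lemma 1, every equilibrium of $E'$ satisfies

$$p^*_{a_j}\le p^t_{a_j}+1<\Delta,\qquad p^*_{a_l}=0\quad(l>j).$$

In particular, no equilibrium of $E'$ rations $a_j$.

At $p^0,\dots,p^t$, the buyers of $E'$ rank $a_1\succ\dots\succ a_j$ strictly above all other items. So a query that allows $a_j$ has the same answer in both economies. Suppose some query in rounds $0,\dots,t$ forbids $a_j$. The first such query also occurs in a run on $E'$. By irrevocability that run ends with $a_j$ rationed, a contradiction.

Hence all answers agree, and (∗) shows that $p^{t+1}$ obeys the displayed bounds. The terms of the sum with index below $j$ are already maximal, so the sum grows by at most one. $\square$

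## 4 Layered Economies

In the economy of Theorem 1, the seller could learn much more by asking what a buyer would choose if $a_1$ were unavailable. We now construct economies that remain slow when all such questions are free.

Let $k\ge2$ and $\Delta>k$. All floors are $0$ and all ceilings are $\Delta$. Let $G$ be a simple $q$-regular bipartite graph with $q>k$, whose sides $V_0$ and $V_1$ have $w$ vertices each. The economy $E(G,k)$ is defined as follows.

- The buyers are the $qw$ edges of $G$.
- The items form disjoint *layers* $L_1,\dots,L_k$, where $L_j$ is a copy of $V_{j\bmod2}$.
- Let $a_j(i)\in L_j$ be the copy of an endpoint of the edge $i$. We call $i$ a *bidder* of $a_j(i)$, and set $u_i(a_j(i))=(k-j+1)(\Delta+1)$.
- All other values are $0$. Further items, worthless to everyone, may be added outside the layers.

At all admissible prices, buyer $i$ ranks $a_1(i)\succ_i\dots\succ_i a_k(i)$ strictly above all other items.

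**Example 1.** For $G=K_{q,q}$, the buyers are the cells of a $q\times q$ grid. Odd layers have one item per row, and even layers have one item per column. A column item in $L_2$ has $q$ bidders, and yet it is unsafe to raise its price early. Each of these bidders might win her own row item, leaving the column item unsold.

Fix a run of an ascending mechanism on $E(G,k)$, and put $\theta=\Delta-k-1\ge0$. For $1\le h<k$, call a price vector *$h$-low* if it is at most $\theta$ on $L_h$ and zero on all later layers.

We need three lemmas. Lemma 2 says that, at $h$-low prices, any buyers with distinct items in $L_h$ might never need a later layer. Lemmas 3 and 4 apply this to two different sets of buyers.

**Lemma 2.** *Let $t<T$. Suppose $p^t$ is $h$-low and at most $z$ on $L_h$, for an integer $z\le\theta$. Let $Q$ be a set of buyers whose items in $L_h$ are distinct. Form $E'$ by giving each buyer $i\notin Q$ the values*

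$$u'_i(a_h(i))=z+k-h+1,\qquad u'_i(a_l(i))=k-l+1\quad(l>h),$$

*and leaving all other values unchanged. Then $E'$ has an equilibrium with prices $p^*\ge p^{t+1}$ in which no buyer of $Q$ receives an item from a layer after $L_h$.*

**Proof.** Consider a buyer $i\notin Q$ in $E'$, at any of $p^0,\dots,p^t$. Her surpluses from her items before $L_h$ are unchanged and exceed $\Delta$. Her surplus from $a_h(i)$ lies between $k-h+1$ and $z+k-h+1\le\Delta-1$. Her later items give surpluses $k-h,\dots,1$. All remaining surpluses are unchanged and nonpositive. So all rankings are the same as in $E(G,k)$, and (∗) gives an equilibrium of $E'$ with $p^*\ge p^{t+1}$.

Suppose $i\in Q$ receives an item from a layer after $L_h$. She strictly prefers $a_h(i)$, so by (E2) another buyer pays $\Delta$ for $a_h(i)$. But no other bidder of $a_h(i)$ is in $Q$, so every other buyer values it below $\Delta$. This contradicts Lemma 1. $\square$

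Note that, by Lemma 1, an item not sold to one of its bidders has price $0$ in this equilibrium.

**Lemma 3.** *If $t<T$ and $p^t$ is $j$-low, then $p^{t+1}$ is zero on all layers after $L_j$.*

**Proof.** Let $a\in L_{h+1}$ with $h\ge j$. Then $p^t$ is $h$-low. Let $Q$ be the set of bidders of $a$. Their items in $L_h$ are distinct because $G$ is simple. Apply Lemma 2 with $z=\theta$. In the resulting equilibrium no bidder of $a$ receives $a$, so $p^{t+1}_a\le p^*_a=0$. $\square$

**Lemma 4.** *Suppose $G$ has no cycle of length four. Let $t<T$, let $p^t$ be $j$-low, and let $z$ be its largest price on $L_j$. Then $p^{t+1}$ is at most $z+1$ on $L_j$.*

**Proof.** Fix $b\in L_j$, and let

$$Q=\{i: a_j(i)\ne b\text{ and }a_{j+1}(i)\text{ is adjacent to }b\text{ in }G\}.$$

Two buyers of $Q$ with the same item in $L_j$ would form a four-cycle through $b$. So Lemma 2 applies with $h=j$. It suffices to show $p^*_b\le z+1$.

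Suppose $p^*_b\ge z+2$. Then $b$ is sold to one of its bidders $i$. Since $i\notin Q$, her surplus is at most $k-j-1$. Let $c=a_{j+1}(i)$. All other bidders of $c$ are in $Q$, so no bidder of $c$ receives it, and $p^*_c=0$. Thus $c$ offers $i$ the surplus $k-j$ and is below its ceiling. This contradicts (E2). $\square$

We can now prove the main lower bound.

**Theorem 2.** *Let $k\ge2$, let all floors be $0$, and let all ceilings be $\Delta>k$.*

*(a) For every $m\ge k(k+1)$, there is an economy with $m$ real items and $(k+1)^2$ buyers on which every run of every unit-step ascending mechanism has $T\ge(k-1)(\Delta-k)$.*

*(b) For every $m\ge4k^3$, there is an economy with $m$ real items and at most $8k^3$ buyers on which every run of every ascending mechanism has $T\ge(k-1)(\Delta-k)$.*

**Proof.** For (a), take $G=K_{k+1,k+1}$. For (b), choose a prime $q$ with $k<q\le2k$. Let $G$ be the incidence graph of the $q^2$ points and the $q^2$ non-vertical lines of the plane $\mathbb Z_q^2$. It is $q$-regular and has no four-cycle. It gives $kq^2\le4k^3$ items and $q^3\le8k^3$ buyers. In both cases, add worthless items until there are $m$ real items.

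Since $qw>kw$, some buyer $i$ receives no item from any layer. By (E2), the final price of $a_k(i)$ is $\Delta$. So we may define $s_j$ as the first round in which some item of $L_j\cup\dots\cup L_k$ has a positive price. Then $1\le s_1\le\dots\le s_k\le T$.

Fix $j<k$, and let $z_t$ be the largest price on $L_j$ in round $t$. Suppose $t<s_{j+1}$ and $z_t\le\theta$, so that $p^t$ is $j$-low. Lemma 3 gives $t+1<s_{j+1}$. Also $z_{t+1}\le z_t+1$, by the unit-step assumption in (a) and by Lemma 4 in (b).

Starting at $t=s_j-1$, where $z_t=0$, we can apply this argument $\theta+1$ times. It yields $s_j+\theta<s_{j+1}$, that is, $s_{j+1}-s_j\ge\Delta-k$. Summing over $j<k$ proves the theorem. $\square$

For $\Delta\ge\sqrt m$, taking $k=\lfloor\sqrt m/2\rfloor$ in (a) gives $\Omega(\Delta\sqrt m)$. For $\Delta\ge m^{1/3}$, taking $k=\lfloor m^{1/3}/2\rfloor$ in (b) gives $\Omega(\Delta m^{1/3})$.

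## 5 Tight Sets of Items

How can a mechanism approach the bound of Theorem 2(a)? Suppose fewer than $\sigma$ items are withheld, and $\sigma$ buyers then demand only the item $b$. They cannot all end up with withheld items, so one of them should remain available to buy $b$. The seller can thus raise the price of $b$ before anybody demands it without rationing. This section develops the idea for a fixed integer $\sigma\ge1$.

Besides the prices, the seller maintains the following data.

- A set $U\ni o$ of *open* items. Every item outside $U$ is at its ceiling.
- For each buyer $i$, a set $A_i\supseteq U$ of *available* items. The sets $U$ and $A_i$ only shrink.
- A set $H$ of *full* buyers, each owning $\sigma$ tokens. Some of the other buyers are *trial* buyers, each owning one token. The rest own none.
- For each trial buyer $i$, a set $W_i\subseteq U\setminus\{o\}$ of *withheld* items. For every other buyer, $W_i=\emptyset$. Let $W=\bigcup_iW_i$.

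The set of items *acceptable* to $i$ is

$$F_i=\{a\in A_i\setminus W_i:\ a\succeq_i b\text{ for all }b\in U\setminus W_i\}.$$

It contains her best items in $U\setminus W_i$. Since $o\in U\setminus W_i$, the seller can compute $F_i$ from $i$'s ranking of the items of nonnegative surplus. The definition also gives

$$a\in F_i\ \text{ and }\ b\in A_i\setminus(W_i\cup F_i)\quad\Longrightarrow\quad a\succ_i b.\tag{1}$$

A *placement* puts every token on an item acceptable to its owner, with at most $\sigma$ tokens on each real item. An item *has room* if it is $o$ or carries fewer than $\sigma$ tokens.

A set $Y$ of real items is *tight* if none of its items has room and every buyer $i$ with a token in $Y$ has $F_i\subseteq Y$. A union of tight sets is tight. We write $Z$ for the largest tight set of the current placement.

**Lemma 5.** *If $a\notin Z$, then the tokens outside $Z$ can be rearranged to give a placement in which $a$ has room.*

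**Proof.** Draw an arc $b\to c$ if some buyer $i$ with a token on $b$ has $c\in F_i$. The items from which no item with room is reachable form a tight set. So there is a simple path from $a$ to an item with room. It avoids $Z$, because no arc leaves $Z$ and no item of $Z$ has room. Move one token along each arc of the path. $\square$

Prices are changed only by the following operation, which ends a round.

> **ADVANCE.** For all $a\in Z$ simultaneously:
>
> - if $p_a<\overline p_a$, raise $p_a$ by one;
> - otherwise, delete $a$ from $U$, from every $W_i$, and from $A_i$ for every buyer $i$ with no token on $a$.

**Lemma 6.** *Suppose buyer $i$ has a token on $a$ when ADVANCE is called. Let primes denote the sets just after the call.*

*(i) $a\in F'_i$. So the tokens still form a placement.*

*(ii) If $i$ is a trial buyer and $a\in Z$, then at the new prices $a\succeq_i b$ for all $b\in A'_i\setminus W_i$.*

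**Proof.** Surpluses are integers. So a strict preference before the call is at least a weak preference after it.

(i) Clearly $a\in A'_i\setminus W'_i$. Let $b\in U'\setminus W'_i$. Then $b\in U\setminus W_i$, so $a\succeq_i b$ before the call. This can fail afterwards only if $a$ is raised and $b$ is not. In that case $a\in Z$, and $b\notin Z$ because $b$ stays open without being raised. Tightness gives $b\notin F_i$. By (1), the earlier preference was strict.

(ii) Let $b\in A'_i\setminus W_i$ with $b\ne a$. If $b\notin F_i$, then $a\succ_i b$ before the call, by (1). If $b\in F_i$, then $b\in Z$. Buyer $i$ has no token on $b$, and yet $b$ stays available to her. So $b$ was below its ceiling, hence open, and it is raised. Thus $a\succeq_i b$ both before and after the call. $\square$

## 6 Mechanism with Provisional Rationing

We now present the provisional rationing mechanism, PRM. Its basic idea is that the seller can either advance at least $\sigma$ open items at once, or spend $\Delta+1$ rounds turning a $1/\sigma$ fraction of the remaining buyers into full buyers. This balance of two kinds of progress is in the spirit of [Hopcroft and Karp, 1973]. Sets that are not over-demanded are also raised by the auctions for maximal Walrasian prices in [Murota et al., 2016].

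The set $Z$ is recomputed after every change of the data.

**PRM**

1. Set $p:=\underline p$, $U:=X$, $H:=\emptyset$, and $A_i:=X$ for all $i$.
2. If $H=N$, go to step 7. Otherwise remove the tokens of all buyers outside $H$, and set every $W_i:=\emptyset$.
3. While $|Z\cap U|<\sigma$ and some buyer $i$ has no token, make $i$ a trial buyer with $W_i:=Z\cap U$. Using Lemma 5, put her token on one of her best items in $U\setminus W_i$.
4. If some buyer still has no token, call ADVANCE and go to step 2.
5. Repeat $\Delta+1$ times: call ADVANCE, then REPAIR.
6. Enlarge $H$ to a largest superset that admits an allocation $\mu$ with $\mu(i)\in F_i$ for all its members. Remove all tokens, and put $\sigma$ tokens of each $i\in H$ on $\mu(i)$. Go to step 2.
7. Let $K$ be the set of items that belonged to $Z$ at some call of ADVANCE. Choose an allocation $\pi$ that sells all of $K$ and has $\pi(i)\in F_i$ for all $i$. Announce $p$, $\pi$, and the rationing system from the proof of Lemma 1.

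The subroutine REPAIR releases withheld items that have left $Z$.

> **REPAIR.** While some trial buyer $i$ has $W_i\not\subseteq Z$:
>
> - set $W_i:=W_i\cap Z$;
> - if her token is no longer on an acceptable item, lift it, and use Lemma 5 to put it on one of her best items in $U\setminus W_i$.

Three lemmas prepare the main theorem. Lemma 7 records the invariants, Lemma 8 counts the rounds, and Lemma 9 shows that all items in $K$ can be sold.

**Lemma 7.** *Step 3 and REPAIR can be carried out and terminate. At every call of ADVANCE, the tokens form a placement, $W\subseteq Z$, and $|W|<\sigma$.*

**Proof.** In step 3, the chosen item is open and outside $Z\cap U$. So it is outside $Z$, and Lemma 5 applies. The old set $Z$ remains tight after the insertion. Hence $Z$ only grows during step 3, and the sets $W_i$ form a chain. Their union has fewer than $\sigma$ elements and lies in $Z$.

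In REPAIR, suppose the token of $i$ must leave an item $a$. Any best item $b$ of the new set $U\setminus W_i$ then satisfies $b\succ_i a$. So $b$ has just been released, and it lies outside the set $Z$ used in this iteration. A set that is tight after the token is lifted excludes $a$, and so was tight before the iteration. Thus $b$ is outside the new largest tight set, and Lemma 5 applies.

Each iteration of REPAIR decreases $\sum_i|W_i|$, and on termination $W\subseteq Z$. Neither REPAIR nor ADVANCE enlarges $W$. Finally, ADVANCE preserves placements by Lemma 6(i). $\square$

**Lemma 8.** *PRM reaches step 7 after at most $(\Delta+1)\big(m/\sigma+\sigma\ln(\sigma m)+2\big)$ calls of ADVANCE.*

**Proof.** At each call, every item of $Z\cap U$ is either raised or deleted from $U$. This happens at most $\Delta+1$ times per item. A call in step 4 has $|Z\cap U|\ge\sigma$, so there are at most $m(\Delta+1)/\sigma$ such calls.

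Next consider an execution of steps 5 and 6, and let $d=|N\setminus H|$ at its start. An item remaining in $W$ throughout step 5 would be raised $\Delta+1$ times, by Lemma 7. This is impossible, so $W=\emptyset$ at step 6.

Join each buyer to her acceptable items, giving each buyer a private copy of $o$. With weight $1/\sigma$ per token, the placement is a fractional matching of size $|H|+d/\sigma$ that saturates $H$. By integrality of the bipartite matching polytope, some matching covers $H$, and a maximum matching has size at least $|H|+d/\sigma$. Augmenting paths keep matched buyers matched, so some maximum matching covers $H$.

Therefore at most $(1-1/\sigma)d$ buyers remain outside $H$ after step 6. Each of them has $o\notin F_i$, and so had her token on a real item. Their number is thus also at most $\sigma m$.

After $r+1$ executions of steps 5 and 6, at most $\sigma m\,e^{-r/\sigma}$ buyers remain outside $H$. This is less than one when $r>\sigma\ln(\sigma m)$. So there are at most $\sigma\ln(\sigma m)+2$ executions, with $\Delta+1$ calls each. $\square$

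The next lemma plays the role of Lemma 4 in [Huang et al., 2014]. There, the unsold items above their floors can be matched to buyers who demand them in every round. That invariant fails for PRM, because a raised item can lose all its tokens. We argue backwards from the end of the run instead.

**Lemma 9.** *At step 7, every $Y\subseteq K$ satisfies $|\Gamma(Y)|\ge|Y|$, where $\Gamma(Y)=\{i:F_i\cap Y\ne\emptyset\}$.*

**Proof.** For $t<T$, a superscript $t$ refers to the moment just before the call of ADVANCE that ends round $t$. The superscript $T$ refers to step 7. At that point $W^T=\emptyset$, and the last execution of step 6 provides an allocation $\mu$ with $\mu(i)\in F^T_i$ for all $i\in N$.

For $a\in K$, let $\tau(a)$ be the last $t<T$ with $a\in Z^t$. After the call that ends round $\tau(a)$, neither the price nor the availability of $a$ changes.

*Claim.* Suppose $i$ has a token on $a\in K$ at time $t=\tau(a)$. Suppose also that $a\notin F^s_i$ and $b\in F^s_i$ for some $s>t$. Then $i$ is a trial buyer at time $t$, and $b\in W^t$.

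To prove the claim, note that $a\in A^s_i$. Also $a\notin W^s$, by Lemma 7 and the choice of $t$. Since $a\notin F^s_i$, there is an item $c\in U^s\setminus W^s_i$ with $b\succeq_i c\succ_i a$ at $p^s$. From round $t+1$ on, the price of $a$ is constant and the other prices only rise. Hence $c\succ_i a$ and $b\succ_i a$ also hold at $p^{t+1}$. Moreover, $c\in U^{t+1}$ and $b\in A^{t+1}_i$.

If $i$ were full at time $t$, the item $c$ would contradict Lemma 6(i). So she is a trial buyer, and Lemma 6(ii) forces $b\in W^t_i$. This proves the claim.

Now fix $Y\subseteq K$, and let $Y_t=\{a\in Y:\tau(a)=t\}$. We construct an injection $\rho:Y\to\Gamma(Y)$ such that $\rho(a)$ has a token on $a$ at time $\tau(a)$. We proceed in decreasing order of $t$, so suppose $\rho$ is defined on all $Y_s$ with $s>t$.

Consider a buyer $i$ with a token on some $a\in Y_t$ at time $t$. Call her *lost* in the following two cases, and charge her to an item.

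- **Case I:** $i\notin\Gamma(Y)$. Then $a\notin F^T_i$. Charge her to $\mu(i)$, which lies in $F^T_i$ and hence outside $Y$.
- **Case II:** $i=\rho(b)$ for some $b\in Y_s$ with $s>t$. Then $b\in F^s_i\subseteq Z^s$ by tightness, while $a\notin Z^s$. Charge her to $b$, which lies in $Y$.

By the claim, every lost buyer is a trial buyer at time $t$ and is charged to an item of $W^t$. Different lost buyers are charged to different items. In Case I this holds because $\mu$ is an allocation and $W^t$ consists of real items. In Case II the item determines the buyer. The two cases use disjoint sets of items. By Lemma 7, the lost buyers therefore own at most $\sigma-1$ tokens at time $t$.

A nonempty set $Y'\subseteq Y_t$ carries $\sigma|Y'|$ tokens at time $t$. More than $\sigma(|Y'|-1)$ of them belong to buyers who are not lost. Nobody owns more than $\sigma$ tokens, so at least $|Y'|$ such buyers have a token in $Y'$.

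By Hall's theorem, the items of $Y_t$ can be matched to distinct buyers who have tokens on them and are not lost. These buyers lie in $\Gamma(Y)$ and have not been used before. This extends $\rho$ to $Y_t$. $\square$

We are ready to prove the upper bound.

**Theorem 3.** *Let $m\ge2$ and $\sigma=\lceil\sqrt{m/\ln m}\,\rceil$. PRM is a unit-step ascending mechanism. For every economy and all floors and ceilings, it finds a constrained Walrasian equilibrium with*

$$T\le(\Delta+1)\big(3\sqrt{m\ln m}+2\ln m+2\big).$$

*Each round uses at most $|X|$ demand reports per buyer and time polynomial in $n$ and $m$.*

**Proof.** We use the theorem of Mendelsohn and Dulmage [1958]. It states that if one matching of a bipartite graph covers a set of vertices on one side, and another covers a set on the other side, then a single matching covers both sets.

At step 7, join each buyer to her acceptable real items. By Lemma 9 and Hall's theorem, some matching covers $K$. The allocation $\mu$ gives a matching that covers all buyers with $o\notin F_i$. Take a matching that covers both sets, and give $o$ to the unmatched buyers. This is the allocation $\pi$ required in step 7.

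Every item above its floor lies in $K$, so (E1) holds. Suppose $a\succ_i\pi(i)$. Since $\pi(i)\in F_i$ and $W_i=\emptyset$, the item $a$ is not open. So it is a real item at its ceiling. It also lies in $K$ and is therefore sold. Thus (E2) holds, and Lemma 1 gives an equilibrium.

The bound on $T$ follows from Lemma 8 and $\sigma\le m$. The reports described in Section 2 determine every set $F_i$ needed during a round. A round involves at most $n$ insertions, at most $n\sigma$ iterations of REPAIR, and a constant number of matching computations. All of these take polynomial time. $\square$

**Example 2.** Let four buyers each value item $a$ at $2(\Delta+1)$ and item $b$ at $\Delta+1$. Let the floors be $0$, the ceilings be $\Delta$, and $\sigma=2$. In step 3, buyers 1 and 2 put their tokens on $a$, which becomes tight. Then $a$ is withheld from buyers 3 and 4, who put their tokens on $b$.

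The two prices now rise together, and both items leave $U$ at the $(\Delta+1)$-st call of ADVANCE. PRM sells $a$ to buyer 1 or 2, and $b$ to buyer 3 or 4. MAPR raises the two prices one after the other and needs $2\Delta$ price increases.

## 7 Conclusion

Price ceilings make the number of rounds of an ascending auction depend polynomially on the number of items. With irrevocable rationing, the order $m\Delta$ of MAPR cannot be improved for $\Delta\ge2$. With provisional rationing, unit steps and $\Delta\ge\sqrt m$, the best worst-case number of rounds lies between $\Omega(\Delta\sqrt m)$ and $O(\Delta\sqrt{m\log m})$.

Several questions remain open. One is to close the factor $\sqrt{\log m}$, and to find the right order when $\Delta<\sqrt m$. Another is to determine the exponent of $m$ for mechanisms with price jumps, which our results place between $1/3$ and $1/2$ for large $\Delta$. Finally, PRM may end at higher prices than MAPR, and we make no claim about its incentive or fairness properties. It would be useful to know whether such properties are compatible with its speed.
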